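\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Translating Finite Automata Back into Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Hilbert's Thirteenth Problem for B\"uchi Automata}
\institute{}
\maketitle

\begin{abstract}
A deep neural network (DNN) whose activation functions are recognised by B\"uchi automata computes a function that is again recognised by a B\"uchi automaton. We ask whether, on bounded domains, all recognisable functions arise in this way. If activations may be discontinuous then they do, and three hidden layers suffice. For continuous activations we characterise exactly the recognisable functions that arise, by a topological condition. It holds for every continuous recognisable function that is locally piecewise linear outside a set of length zero, and it can fail when that set is a line segment. Finally, for every $m\ge2$, some continuous recognisable function of $m$ variables cannot be composed from affine maps and such functions of fewer variables.
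\end{abstract}

\section{Introduction}

Deep neural networks (DNN) build functions of many variables from two ingredients: affine maps, and activation functions of a single variable. Finite automata describe real functions quite differently, by reading the binary digits of all arguments and of the value in parallel. S\"alzer, Alsmann, Bruse and Lange \cite{SABL} connect the two models. They translate a ReLU network with rational weights into a weak B\"uchi automaton for its input-output relation, and use it for verification and interpretation.

To obtain a B\"uchi automaton, all one needs to know about ReLU is that its graph is recognised by one. So the natural scope of the translation is the class of DNN with \emph{recognisable} activation functions. This raises the question whether the translation can be reversed: \emph{is every recognisable function computed by such a DNN?} Put differently, can an automaton with many input tracks be replaced by automata with one input track that communicate only through addition? This is a finite-state version of Hilbert's thirteenth problem. For continuous functions without any finite-state requirement, Kolmogorov and Arnold \cite{Kol,Arn} showed that one variable suffices: every continuous $f$ on $[0,1]^m$ has the form
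\begin{equation}\label{eq:ka}
f(x)=\sum_{q=1}^{Q}\Phi_q\Big(\sum_{p=1}^m\varphi_{qp}(x_p)\Big)
\end{equation}
with continuous $\Phi_q,\varphi_{qp}$.

We answer the question on bounded domains. If the activations may be discontinuous, then every recognisable function is a DNN with three hidden layers (Thm.~\ref{thm:three}). Our formula has one more level than \eqref{eq:ka}, and \eqref{eq:ka} itself fails.

Our main result concerns continuous activations. Thm.~\ref{thm:main} gives a necessary and sufficient condition, in every dimension, for a continuous recognisable $f$ to be such a DNN. The condition mentions neither networks nor automata. Roughly, every closed set must have a piece near which $f$ is nonlinear only in directions in which that piece has totally disconnected projections. We derive a sharp threshold in terms of the set where $f$ is not locally piecewise linear (Thm.~\ref{thm:threshold}). We also show that continuous recognisable activations of $m-1$ variables do not suffice for functions of $m$ variables (Thm.~\ref{thm:hilbert}). So Hilbert's expectation, false for continuous functions and false for recognisable ones, is true for functions that are both.

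Sect.~\ref{sec:prelim} collects definitions and basic properties of recognisable functions. Sect.~\ref{sec:translation} contains the two translations from automata to DNN. Sect.~\ref{sec:use} applies the results, and Sect.~\ref{sec:outlook} lists open questions. Proofs that are not given in the text can be found in App.~\ref{sec:proofs}.

\paragraph*{Related work.}
The translation of \cite{SABL} has been extended to quantised networks \cite{ALS}; see also the lecture notes \cite{Bol}. These works go from networks to automata. ReLU networks themselves compute exactly the continuous piecewise linear functions \cite{ABMM}, already with two hidden layers \cite{BHRSY}. Continuous recognisable functions form a larger class, which contains the distance functions of many fractals. In one variable they are Lipschitz, by Chaudhuri et al.\ \cite{CSV}, and locally affine on a dense open set, by Block Gorman et al.\ \cite{BG}. The self-similarity of recognisable sets is studied in \cite{AB,CLR}. Lemmas~\ref{lem:lip}--\ref{lem:affine} adapt these known facts to our setting.

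Vitushkin \cite{Vit} showed that some smooth functions are not superpositions of equally smooth functions of fewer variables. His argument compares the sizes of function spaces and does not apply to a countable class like ours. The closest automata-theoretic result that we know is Babin's \cite{Bab}: finite-state sequential functions on bit streams are superpositions of such functions with two inputs. Thm.~\ref{thm:three} is a counterpart for B\"uchi automata in which real addition is the only operation with several inputs. We know of no earlier work on superpositions of continuous recognisable functions. Our proofs borrow B\"uchi's transition profiles \cite{Bue}, McShane's extension formula \cite{McS}, and the use of a median to hide transition regions from Lu et al.\ \cite{LSYZ}.

\section{Preliminaries}
\label{sec:prelim}

We write $|\cdot|$ for the maximum norm and $\dist$ for the associated distance. A \emph{box} is a product of compact intervals with rational endpoints. A set is \emph{totally disconnected} if it has no connected subset with more than one point. This property passes to subsets and to products.

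\subsubsection*{Recognisable relations.}
As in \cite{SABL}, a tuple of reals is encoded by an infinite multi-track word. Each track holds a sign and a binary expansion, and the dots are aligned. A relation $R\subseteq\Reals^k$ is \emph{recognisable} if a nondeterministic B\"uchi automaton (NBA) accepts exactly the encodings of its elements. A function is recognisable if its graph is. We use the following facts without further mention.

\begin{proposition}[\cite{Bue,BRW}]
The recognisable relations include the rational half-spaces and are closed under first-order definitions. The set of values of an $\omega$-regular set of encodings is recognisable. Every nonempty recognisable relation contains a rational point.
\end{proposition}

In particular, recognisable functions take rational values at rational points. An index $n\in\Nats$ that occurs as an argument of a recognisable relation is represented by $2^{-n}$. For example, $(x,n)\mapsto2^{-n}\lfloor2^nx\rfloor$ is recognisable. The \emph{digits} of a number in $[0,1)$ are those of its expansion that does not end in $1^\omega$.

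A closed recognisable relation is accepted by an eventually-always weak automaton in the sense of \cite{SABL}: trim an NBA for it and let the accepting states be those after the dot. So for continuous functions the choice between the two models does not matter.

\begin{lemma}\label{lem:lip}
A recognisable function with bounded domain is bounded. A continuous recognisable function on a compact set $Z\subseteq\Reals^k$ is Lipschitz, and extends to a Lipschitz recognisable function on $\Reals^k$.
\end{lemma}

A \emph{cell} is a pair $(s,c)$ with $s=2^{-n}$ for some $n\in\Nats$ and $c\in s\Ints^k$.

\begin{lemma}\label{lem:types}
Let $R\subseteq\Reals^k$ be bounded and recognisable, and $M\in\Nats$. As $(s,c)$ ranges over all cells,
\[R_{s,c}=\{u\in[-M,M]^k\mid c+su\in R\}\]
takes finitely many values, each on a recognisable set of cells. If $f\colon\Reals^k\to\Reals$ is continuous and recognisable and $c$ is restricted to a box, then the same holds for the functions
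\[f_{s,c}\colon[-1,1]^k\to\Reals,\qquad u\mapsto\big(f(c+su)-f(c)\big)/s\ .\]
\end{lemma}

\begin{lemma}\label{lem:affine}
A continuous recognisable $f\colon\Reals^k\to\Reals$ is locally affine, with rational coefficients, on a dense open set.
\end{lemma}

\subsubsection*{Neural networks.}
A \emph{node} computes $\sigma(\sum_ic_iy_i+b)$ from earlier nodes or inputs $y_i$. Here $c_i,b$ are rational and the \emph{activation} $\sigma\colon\Reals\to\Reals$ is recognisable. A \emph{DNN} is a finite layered network of such nodes. We let every node have its own activation. On bounded inputs this adds nothing, since biases can move the relevant parts of all activations to disjoint intervals, where they can be merged into one function.

A \emph{C-net} is a DNN with continuous activations. We identify it with the continuous recognisable function that it computes. C-nets are closed under composition, rational affine combinations, minima and maxima. A function is \emph{representable at} a point if it agrees with a C-net on a neighbourhood of that point.

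\begin{lemma}\label{lem:glue}
If a continuous recognisable $f\colon\Reals^k\to\Reals$ is representable at every point of a compact set $E$, then it agrees with a C-net on $E$.
\end{lemma}

\section{Translating Automata into DNN}
\label{sec:translation}

\subsection{Arbitrary Activations}

One real number cannot hold the digits of $m$ others at the speed at which an automaton reads them. It can, however, hold their effect on the automaton.

\begin{theorem}\label{thm:three}
Every recognisable $f\colon[0,1)^m\to\Reals$ can be written as
\[f(x)=\sum_{i=1}^{L}\Phi_i\Big(\sum_{j=1}^{m+1}\psi_{ij}\Big(\sum_{p=1}^m\varphi_{jp}(x_p)\Big)\Big)\]
for some $L$ and recognisable $\Phi_i,\psi_{ij},\varphi_{jp}\colon\Reals\to\Reals$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lip} we may rescale $f$ to have values in $[0,1)$. Take an NBA that reads the digits of $x$ and a marker track with a single $1$, and accepts iff the marked digit of $f(x)$ is $1$. The \emph{profile} of a finite word records, for each pair of states, whether the word labels a path between them, and whether it labels such a path through an accepting state. Acceptance of a product $w_1w_2\cdots$ of nonempty words is an $\omega$-regular property of the sequence of their profiles.

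Choose $b$ such that a pair of profiles can be coded by $b$ bits, the last of which is $0$. Divide the digit positions into \emph{segments} of length $b$, and group these into \emph{frames} of $m+1$ segments. Let $L=(m+1)b$ be the length of a frame.

The function $\varphi_{jp}$ moves, in every frame, segment $j$ of its argument to segment $p$, and sets all other digits to $0$. So each frame of $u_j=\sum_p\varphi_{jp}(x_p)$ lists the $j$-th segments of all inputs in that frame, followed by $b$ zeros.

The function $\psi_{ij}$ also works frame by frame. It reads this list and writes two profiles into segment $j$, and zeros elsewhere. The first is the profile of the input segment without a mark. The second is its profile when position $i$ of the frame is marked; it equals the first if that position is outside segment $j$. So $v_i=\sum_j\psi_{ij}(u_j)$ lists both profiles for all segments. No carries or tails $1^\omega$ occur in these sums.

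The value $\Phi_i(v_i)$ has digit $1$ at position $i$ of frame $n$ iff the following sequence is accepting: take the second profiles in frame $n$ and the first profiles in all other frames. Its other digits are $0$. This is an $\omega$-regular condition on $v_i$ and $n$, so $\Phi_i$ is recognisable. On arguments that are not of the intended form, all these functions are set to $0$.

By construction, $\Phi_i(v_i)$ consists of the digits of $f(x)$ at position $i$ of each frame. Summing over $i$ gives $f(x)$. \qed
\end{proof}

The middle level of this formula cannot be dropped.

\begin{proposition}\label{prop:two}
Some recognisable $f\colon[0,1)^4\to\{0,1\}$ is not of the form \eqref{eq:ka} with recognisable $\varphi_{qp}$, for any $Q$ and any functions $\Phi_q$.
\end{proposition}

\subsection{Continuous Activations}

Extracting digits is discontinuous, and Lemma~\ref{lem:affine} says that a continuous activation is nonlinear only on a nowhere dense set. The following notion captures what this implies for a whole network.

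\begin{definition}
Let $f\colon\Reals^m\to\Reals$ and $X\subseteq\Reals^m$. A \emph{flag for $f$ along $X$} consists of an open set $U$ that meets $X$ and linearly independent rational linear forms $\ell_1,\dots,\ell_r$, where $0\le r\le m$, such that
\begin{enumerate}
\item[(F1)] $(\ell_1,\dots,\ell_i)(X\cap U)$ is totally disconnected for each $1\le i\le r$, and
\item[(F2)] on $U$ we have $f=a+g(\ell_1,\dots,\ell_r)$ for a rational linear form $a$ and some function $g$.
\end{enumerate}
\end{definition}

For $r=0$ this says that $f$ is affine near a point of $X$. For $r=m$ it is a condition on $X$ alone.

\begin{lemma}\label{lem:necessary}
If $f$ is representable at some point of $X$, then it has a flag along $X$.
\end{lemma}

\begin{proof}
Start with $r=0$ and an open set $U$ that meets $X$ and on which $f$ is a C-net. We go through the nodes in order and maintain $U$ and $\ell=(\ell_1,\dots,\ell_r)$ satisfying (F1). The invariant is that every input and every node treated so far has the form $a+g\circ\ell$ on $U$, with $a$ rational linear and $g\colon\Reals^r\to\Reals$ continuous.

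The next node is then $\sigma(t)$ with $t=a+g\circ\ell$ of this form. Let $V$ be the dense open set that Lemma~\ref{lem:affine} gives for $\sigma$. If $a$ is in the span of the $\ell_i$, then the node is a continuous function of $\ell$. If $t(x)\in V$ for some $x\in X\cap U$, shrink $U$ around $x$ until $\sigma(t)$ is a rational affine function of $t$ on $U$. In both cases the invariant is preserved.

Otherwise put $\ell_{r+1}=a$. The node is a continuous function of $(\ell,\ell_{r+1})$. The homeomorphism $(w,y)\mapsto(w,y+g(w))$ maps $(\ell,\ell_{r+1})(X\cap U)$ into $\ell(X\cap U)\times(\Reals\setminus V)$, which is totally disconnected. So (F1) still holds. After the last node we have (F2). \qed
\end{proof}

We show in three steps that this is the only obstruction. A \emph{dust} is a compact recognisable set in which no coordinate of any point is a dyadic rational. Digits are locally constant on a dust, so Thm.~\ref{thm:three} can be used there.

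\begin{lemma}\label{lem:dust}
Every continuous recognisable function $g$ on a dust $Z\subseteq\Reals^k$ is the restriction of a C-net.
\end{lemma}

\begin{proof}
After a dyadic rescaling and translation, $Z\subseteq(0,1)^k$. Suppose first that $g$ has values in $[0,1)$ and that each digit of $g(z)$ is locally constant in $z$. Extend $g$ by $0$ and apply the construction of Thm.~\ref{thm:three}, without rescaling. For every activation $\sigma$ in it, each digit of its argument $t$ and of its value $\sigma(t)$ is locally constant on $Z$. So $t$ and $\sigma\circ t$ are continuous on $Z$. As $Z$ is compact, $t\colon Z\to t(Z)$ is a quotient map. Hence $\sigma$ is continuous on the compact recognisable set $t(Z)$. Replace $\sigma$ by a continuous extension of $\sigma|_{t(Z)}$, using Lemma~\ref{lem:lip}.

In general, extend $g$ by Lemma~\ref{lem:lip} and put $a_n(z)=\lfloor2^ng(2^{-n}\lfloor2^nz\rfloor)\rfloor$. On $Z$, each $a_n$ is locally constant, $a_0$ is constant, and $2^{-n}a_n\to g$. The integers $\lambda_n=a_n-2a_{n-1}$ are uniformly bounded because $g$ is Lipschitz. For each $v$, the condition $\lambda_n(z)=v$ is recognisable. So $g=a_0+\sum_{n\ge1}\lambda_n2^{-n}$ is an integer affine combination of finitely many functions
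\[z\mapsto\sum\{2^{-n}\mid n\ge1,\ \lambda_n(z)=v,\ n\equiv j \bmod 2\}\ .\]
Every second digit of such a sum is $0$, and the first case applies. \qed
\end{proof}

Next, sets as in (F1) can be turned into dusts by a change of coordinates that C-nets can perform and undo. Let $\pi_i$ be the projection to the first $i$ coordinates.

\begin{lemma}\label{lem:straighten}
Let $X\subseteq\Reals^r$ be compact and recognisable, with $\pi_iX$ totally disconnected for all $1\le i\le r$. There is a homeomorphism $H$ of $\Reals^r$ such that $H$ and $H^{-1}$ are C-nets and $H(X)$ is a dust.
\end{lemma}

\begin{proof}
Assume $X\neq\emptyset$. For $i=1,\dots,r$ we apply a shear $x_i\mapsto x_i-h(x_1,\dots,x_{i-1})$, with $h$ a C-net, that makes the $i$-th coordinates non-dyadic. The inverse of such a shear is a C-net as well. Before step $i$, let $Y$ be the image of the current set under $\pi_i$, and let $Z=\pi_{i-1}Y$. Then $Z$ is a dust. The earlier shears act on the first $i-1$ coordinates only, so $Y$ is homeomorphic to $\pi_iX$. Thus every fibre $\{y\mid(z,y)\in Y\}$ is nowhere dense in $\Reals$.

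Let $T$ be the union of the sets $(2^nY-a)\cap[0,1]^i$ over all $n\in\Nats$ and $a\in\Ints^i$. By Lemma~\ref{lem:types} this is a finite union. So $T$ is compact and has nowhere dense fibres too. Therefore the continuous function $u\mapsto\max_{t\in[0,1]}\dist((u,t),T)$ is positive on $[0,1]^{i-1}$. Choose a power of two $\beta\ge2$ such that $1/\beta$ is less than its minimum. Then for each $d\in\{0,\dots,\beta-1\}^{i-1}$ there is a digit $e(d)\in\{0,\dots,\beta-1\}$ for which the cube
\[B_d=\big((d,e(d))+[0,1]^i\big)/\beta\]
misses $T$. For $z\in Z$ let $d_n(z)$ be the vector of $n$-th base-$\beta$ digits of $z-\lfloor z\rfloor$, and put
\[h(z)=\sum_{n\ge1}e(d_n(z))\,\beta^{-n}\ .\]
This function is recognisable and continuous on $Z$, so it extends to a C-net by Lemma~\ref{lem:dust}. For $i=1$ it is just a rational constant.

Let $(z,y)\in Y$ and $n\in\Nats$. Modulo $\Ints^i$, the point $\beta^n(z,h(z))$ is congruent to a point of $B_{d_{n+1}(z)}$. If $y-h(z)$ were in $\beta^{-n}\Ints$, then that point would also be congruent to $\beta^n(z,y)$ and would lie in $T$. So $y-h(z)$ is not dyadic. \qed
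\end{proof}

The third step says that dusts are removable. Lemma~\ref{lem:dust} only gives the right values \emph{on} a dust. Now we need them on a whole neighbourhood, in which $f$ can be nonlinear at infinitely many scales.

\begin{lemma}\label{lem:remove}
Let $f\colon\Reals^k\to\Reals$ be continuous and recognisable, $Z$ a dust and $V$ open. If $f$ is representable at every point of $V\setminus Z$, then it is representable at every point of $V$.
\end{lemma}

The network constructed in the proof derives a scale from the distance of its input to $Z$. It then computes the exact position of the cube of that scale around the input, finds out which of finitely many shapes $f$ has there, and evaluates a rescaled network for this shape.

\begin{theorem}\label{thm:main}
A continuous recognisable $f\colon\Reals^m\to\Reals$ agrees with a C-net on every box iff it has a flag along every nonempty closed set.
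\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:necessary}. For sufficiency, let $O$ be the closed set of points at which $f$ is not representable. By Lemma~\ref{lem:glue} it suffices to show that $O$ is empty. A point $x$ is outside $O$ iff there is a cell $(s,c)$ with $|x-c|<s$ for which $f_{s,c}$ is the restriction of a C-net. By Lemma~\ref{lem:types}, the intersection of $O$ with any box is therefore recognisable.

Suppose that $O\neq\emptyset$. Take a flag along $O$ and a point $p\in O\cap U$. After subtracting $a$ and changing coordinates by an invertible rational linear map, $\ell_i=x_i$ and $f$ depends only on $x_1,\dots,x_r$ on $U$. If $r=0$ then $f$ is a rational constant near $p$, contradicting $p\in O$.

So let $r\ge1$. Choose a box $B\times B'\subseteq U$, with $B\subseteq\Reals^r$, that has $p$ in its interior, and a rational point $q\in B'$. Put $g(w)=f(w,q)$ and $Y=\{w\in B\mid(w,q)\in O\}$. Then $g$ is representable at every point of $B\setminus Y$. The set $Y$ is compact and recognisable, and by (F1) Lemma~\ref{lem:straighten} applies to it. Let $H$ be the resulting homeomorphism. Apply Lemma~\ref{lem:remove} to $g\circ H^{-1}$, the dust $H(Y)$ and the image under $H$ of the interior of $B$. Composing with $H$ shows that $g$ is representable throughout the interior of $B$. Since $f=g\circ\pi_r$ on $B\times B'$, it follows that $f$ is representable at $p$, a contradiction. \qed
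\end{proof}

A function given only on $[0,1]^m$ is covered as well: compose it with the ReLU network that clamps each coordinate to $[0,1]$.

\section{Use Cases: Which Automata Are Networks?}
\label{sec:use}

\subsubsection*{A sharp threshold.}
Let $W(f)$ be the set of points that have no neighbourhood on which $f$ agrees with a ReLU network. We show how small it has to be to guarantee a C-net.

\begin{theorem}\label{thm:threshold}
\begin{enumerate}
\item Let $f\colon\Reals^m\to\Reals$ be continuous and recognisable. If none of the $m$ coordinate projections of $W(f)$ contains a nondegenerate interval, then $f$ agrees with a C-net on every box. In particular this holds if $W(f)$ has one-dimensional Hausdorff measure zero.
\item There is a continuous recognisable $f\colon\Reals^2\to\Reals$ for which $W(f)$ is a line segment and which is representable at no point of this segment.
\end{enumerate}
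\end{theorem}

\begin{proof}
(1) Let $X$ be closed and nonempty. If $X\subseteq W(f)$, then $U=\Reals^m$ and the $m$ coordinates form a flag along $X$. Otherwise Lemma~\ref{lem:necessary} gives one. Now use Thm.~\ref{thm:main}. For the last claim, note that projections do not increase Hausdorff measure.

(2) Let $\Omega$ be the union of the open squares $2^{-n}\big((j,j+1)\times(1,2)\big)$ for $n\in\Nats$ and $0\le j<2^n$. It is recognisable, and so is $f(x)=\dist(x,\Reals^2\setminus\Omega)$. The graph of $f$ has one pyramid over each square. Let $X=[0,1]\times\{0\}$. Every point outside $X$ has a neighbourhood that meets only finitely many squares, so $W(f)\subseteq X$.

Suppose that $f$ has a flag along $X$. The set $X\cap U$ contains a nondegenerate segment, so by (F1) every $\ell_i$ vanishes on $(1,0)$. By (F2), $f$ is affine on all horizontal segments in $U$. But $U$ contains one of the squares, and $f$ is not affine on its horizontal midline. By Lemma~\ref{lem:necessary}, $f$ is representable at no point of $X$. In particular $W(f)=X$. \qed
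\end{proof}

\subsubsection*{Activations with several arguments.}
One might hope to recover all continuous recognisable functions by allowing activations with two arguments, or with any other fixed number. A short variant of the proof of Lemma~\ref{lem:necessary} rules this out. Let
\[S_m=\Big\{\sum_{n\ge1}d_n2^{-n}\ \Big|\ d_n\in\{0,1\}^m\setminus\{(1,\dots,1)\}\Big\}\ .\]
This set is compact and recognisable, and $S_2$ is the Sierpi\'nski triangle.

\begin{theorem}\label{thm:hilbert}
Let $m\ge2$. On $[0,1]^m$, the continuous recognisable function $\dist(\cdot,S_m)$ is not a composition of rational affine maps and continuous recognisable functions $\Reals^k\to\Reals$ with $k<m$.
\end{theorem}

\begin{proof}
The set $S_m$ contains the $m$ facets $x_p=0$ of the unit cube. Every open set $U$ that meets $S_m$ contains a copy $c+2^{-n}S_m\subseteq S_m$. So for each $p$, the set $S_m\cap U$ contains an $(m-1)$-dimensional cube orthogonal to the $p$-th axis.

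Suppose that there is such a composition. We go through its gates in order, and maintain an open set $U\subseteq(0,1)^m$ that meets $S_m$ and on which all gates treated so far are rational affine. Affine gates need no attention. Any other gate equals $g\circ A$ on $U$, where $A$ is rational affine of some rank $r<m$. Write $A=A'\circ\ell$ with $\ell\colon\Reals^m\to\Reals^r$ a rational linear surjection and $A'$ rational affine. Since $r<m$, the map $\ell$ is already surjective on some coordinate hyperplane. Hence $\ell(S_m\cap U)$ has nonempty interior. By Lemma~\ref{lem:affine} there is an $x\in S_m\cap U$ such that $g\circ A'$ is rational affine near $\ell(x)$. Shrink $U$ around $x$.

In the end, $\dist(\cdot,S_m)$ is affine on $U$. It vanishes on open pieces of two different hyperplanes, hence on all of $U$. So $U\subseteq S_m$. This is impossible, since $S_m$ has measure at most $(1-2^{-m})^n$ for every $n$. \qed
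\end{proof}

\section{Discussion and Outlook}
\label{sec:outlook}

On bounded domains, B\"uchi automata and DNN with recognisable activations define the same functions. Under the requirement of continuity, automata are strictly more expressive, and Thm.~\ref{thm:main} describes the difference exactly.

Three questions remain. First, our proof of Thm.~\ref{thm:main} gives no bound on the size of the network, and we do not know whether its condition can be decided from an automaton. Second, Thm.~\ref{thm:threshold} suggests asking whether continuous activations with $k$ arguments suffice whenever $W(f)$ has Hausdorff dimension less than $k$. Third, Prop.~\ref{prop:two} concerns the form \eqref{eq:ka}, in which each inner function reads a single input. It leaves open whether two hidden layers suffice when the first layer may read arbitrary linear forms.

\appendix
\section{Proofs}
\label{sec:proofs}

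\subsubsection*{Lemma \ref{lem:lip}.}
Suppose that a recognisable function with bounded domain is unbounded. Then some accepted word begins, after the signs, with more columns than there are states in which all argument tracks are $0$, the first having a $1$ on the value track. Pumping there gives arbitrarily large values at one argument, a contradiction.

Let $g$ be continuous and recognisable on a nonempty compact set $Z$. Consider the pairs $(n,p)$ for which there are $x,y\in Z$ with $|x-y|\le2^{-n}$ and $|g(x)-g(y)|\ge2^{-p}$. They form a recognisable relation. If $n-p$ were unbounded above on it, we could pump the zero columns between positions $p$ and $n$. This would give infinitely many $n$ for one $p$, contradicting uniform continuity. So $n-p$ is bounded above. As $g$ is bounded, it is Lipschitz, say with integer constant $\Lambda$. McShane's extension $x\mapsto\min_{z\in Z}(g(z)+\Lambda|x-z|)$ is Lipschitz and is first-order definable from $g$. \qed

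\subsubsection*{Lemma \ref{lem:types}.}
After an integer translation, $R$ lies in the positive orthant. The set $\{u\in[0,1)^k\mid c+2^{-n}u\in R\}$ is empty if $c$ has a negative coordinate. Otherwise it is determined by the set of states that an NBA for $R$ reaches on the expansion of $c$ up to the $n$-th fractional digit. There are finitely many such state sets, and the subset construction computes them. The set $R_{s,c}$ is determined by these data for the cells $(s,c+se)$ with $e\in\{-M,\dots,M\}^k$. This proves the first claim.

For the second, enlarge the box by $1$ in each direction. Let $R$ be the graph of $f$ over it, and $\Lambda$ an integer Lipschitz constant of $f$ there. With $M=\Lambda+1$, the function $f_{s,c}$ is determined by $R_{s,c'}$ for $c'=(c,s\lfloor f(c)/s\rfloor)$. The point $c'$ is a recognisable function of $(s,c)$. \qed

\subsubsection*{Lemma \ref{lem:affine}.}
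By Lemma~\ref{lem:lip} and Rademacher's theorem, $f$ is differentiable at a dense set of points $x$. Fix one, and for $s=2^{-n}$ let $c$ be a nearest point of $s\Ints^k$. As $n\to\infty$, the functions $f_{s,c}$ converge to the derivative of $f$ at $x$. By Lemma~\ref{lem:types} they are eventually equal to it. So $f$ is affine near $x$. The coefficients are rational because $f$ is rational at rational points. \qed

\subsubsection*{Lemma \ref{lem:glue}.}
Cover $E$ by finitely many boxes $B_i$ on which $f$ agrees with C-nets $N_i$. Let $\Lambda$ be a common integer Lipschitz constant of $f$ and all $N_i$ on a box containing all $B_i$. For $x\in E$ we have $N_i(x)+2\Lambda\,\dist(x,B_i)\ge f(x)$, with equality if $x\in B_i$. The minimum of the left-hand sides over $i$ is the required C-net. \qed

\subsubsection*{Proposition \ref{prop:two}.}
Let $f(x)=0$ if at some position both $x_1$ and $x_3$, or both $x_2$ and $x_4$, have digit $1$. Let $f(x)=1$ otherwise. Suppose that \eqref{eq:ka} holds. By Lemma~\ref{lem:lip} we may assume that all $\varphi_{qp}$ map $[0,1)$ to $[0,1)$. Take NBA for their graphs that read the fractional digits. For a bit string $w$, let $h(w)$ record which pairs of states, in each of these NBA, are joined by a path with argument track $w$. This is a morphism into a finite monoid.

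Choose $d\ge1$ such that $S=h(\{0,1\}^d)$ satisfies $SS=S$. Let $e$ be an idempotent in the minimal ideal of $S$, so that $eSe$ is a group. Fix $\alpha\in\{0,1\}^d$ with $h(\alpha)=e$. For every $\zeta$ whose length is a positive multiple of $d$, choose $\kappa\in\{0,1\}^d$ such that $h(\kappa)$ is the inverse of $e\,h(\zeta)\,e$ in $eSe$. Then $[\zeta]:=\alpha\zeta\kappa$ satisfies $h([\zeta])=e$.

Let $n>4d+1$ be a multiple of $d$. For strings $\xi_p^j\in\{0,1\}^n$ consider the inputs
\begin{align*}
x_p&=0.\,0^{2d}\,[\xi_p^1 0^{2d}]\cdots[\xi_p^Q 0^{2d}]\,0^\omega&&(p=1,2),\\
x_p&=0.\,[0^{2d}\xi_p^1]\cdots[0^{2d}\xi_p^Q]\,0^\omega&&(p=3,4).
\end{align*}
For each $j$ the four strings $\xi_p^j$ are aligned. Every $\alpha$ and $\kappa$ in one pair of tracks faces zeros in the other pair. So $f(x)=1$ iff, for all $j$, neither $\xi_1^j,\xi_3^j$ nor $\xi_2^j,\xi_4^j$ have a common $1$.

Fix accepting runs of all the NBA for one such input. Since all brackets have image $e$, the part of a run on one bracket can be replaced by a path between the same states on any other bracket. Fix such paths. The resulting runs are accepting, and therefore
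\[\varphi_{qp}(x_p)=\gamma_{qp}+\sum_{j=1}^Q\gamma_{qpj}(\xi_p^j)\ ,\]
where $\gamma_{qp}$ is constant and $\gamma_{qpj}$ is the value of the output digits under the $j$-th bracket.

For each $q$, the sum $\gamma_{q1q}(\xi_1^q)+\gamma_{q2q}(\xi_2^q)$ takes at most $2^{n+4d+1}<4^n$ values. So two different choices of $(\xi_1^q,\xi_2^q)$ give the same sum. Let $(\xi_3^q,\xi_4^q)$ have a single $1$, at a place where these two choices differ. Exactly one of the choices then avoids a common $1$.

This gives $2^Q$ inputs, indexed by one binary choice for each $q$. The $q$-th summand of \eqref{eq:ka} does not depend on the $q$-th choice. So the alternating sum of $f$ over these inputs is $0$. But $f$ is nonzero on exactly one of them, a contradiction. \qed

\subsubsection*{Lemma \ref{lem:remove}.}
A point of $V\cap Z$ lies in the interior of a closed dyadic cube contained in $V$. Rescale this cube to $[0,1]^k$ and discard the part of $Z$ outside it. Then enlarge $Z$ to the product $K_1\times\dots\times K_k$ of its coordinate projections. This is still a dust in $(0,1)^k$, and
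\[\rho(x):=\dist(x,Z)=\max_p\dist(x_p,K_p)\]
is a C-net. By Lemma~\ref{lem:dust} we may subtract a C-net from $f$ and assume that $f=0$ on $Z$. We construct a C-net that agrees with $f$ on a neighbourhood of $Z$.

In the rest of the proof, $s=8^{-n}$ with $n\ge1$. For $z\in Z$ let $c=s\lfloor z/s\rfloor$. The \emph{type} $\theta_n(z)$ is the pair $(F,Y)$ given by
\[F(u)=f(c+su)/s\ \text{ for }u\in[0,1]^k,\qquad Y=\{u\in[0,1]^k\mid c+su\in Z\}\ .\]
The function $F$ differs from $f_{s,c}$ by a constant, which is determined by the fact that $F$ vanishes on $Y\ne\emptyset$. So by Lemma~\ref{lem:types} there are finitely many types, and each condition $\theta_n(z)=\theta$ is recognisable. Since $Z$ is a dust, $\theta_n$ is locally constant, and each $Y$ is a compact subset of $(0,1)^k$.

\paragraph{Step 1: exact truncation near $Z$.}
Let $\lambda_n(z)\in\{0,1\}$ be recognisable in $(z,n)$ and locally constant in $z\in Z$. We claim that there are $\delta>0$ and C-nets $P,P'$ with
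\[P(x,s)=\sum_{i=1}^n\lambda_i(z)8^{-i}\qquad\text{and}\qquad P'(x,s)=\lambda_n(z)\,s\]
whenever $z\in Z$ and $|x-z|\le\delta s$.

Let $C$ be the set of sums $\sum_{i\ge1}w_i8^{-i}$ with all $w_i\in\{0,1\}$. For $w\in\{0,1\}^n$ put
\[t_w=\sum_{i=1}^nw_i8^{-i}\in C,\qquad I_w=t_w+\big[\tfrac94s,\tfrac{11}4s\big]\ .\]
Every base-$8$ expansion of a point of $I_w$ begins with $w_1,\dots,w_{n-1},w_n+2$. Hence the intervals $I_w$, over all nonempty words $w$, are disjoint from each other and from $C$. Moreover $I_w$ lies within $3s$ of $t_w$, so the intervals accumulate only at $C$. Thus $C\cup\bigcup_wI_w$ is compact. Define $\tau$ and $\tau'$ on it by $\tau=t_w$ and $\tau'=w_ns$ on $I_w$, and by $\tau(y)=y$ and $\tau'(y)=0$ on $C$. Both functions are continuous and recognisable. Extend them to $\Reals$ by Lemma~\ref{lem:lip}.

By Lemma~\ref{lem:dust} some C-net $G$ equals $\sum_{i\ge1}\lambda_i(z)8^{-i}$ on $Z$. It is Lipschitz on $[-1,2]^k$. So for small $\delta$, the bound $|x-z|\le\delta s$ implies $|G(x)-G(z)|\le s/10$. For $w=\lambda_1(z)\cdots\lambda_n(z)$ we have $0\le G(z)-t_w\le s/7$. As $\frac17+\frac1{10}<\frac14$, it follows that $G(x)+\frac52s\in I_w$. Hence $P=\tau(G(x)+\frac52s)$ and $P'=\tau'(G(x)+\frac52s)$ prove the claim.

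Apply the claim to the finitely many conditions ``the $n$-th base-$8$ digit of $z_p$ is $v$'' and ``$\theta_n(z)=\theta$''. Taking linear combinations, we obtain C-nets that compute from $(x,s)$, whenever $|x-z|\le\delta s$,
\begin{itemize}
\item the corner $c=s\lfloor z/s\rfloor$, and
\item for each type $\theta$ a number $b_\theta$, which is $s$ if $\theta_n(z)=\theta$ and $0$ otherwise.
\end{itemize}
Fix a rational $\delta>0$ that works for all of them and is smaller than the distance of every $Y$ from the boundary of $[0,1]^k$.

\paragraph{Step 2: one network for all scales.}
For every C-net $N$ there is a C-net $\tilde N$ with $\tilde N(su,s)=sN(u)$ for all $u\in[0,1]^k$ and all $s=8^{-n}$. To see this, choose a positive integer $R$ such that on $[0,1]^k$ all arguments of activations in $N$ lie in $[-R/2,R/2]$. For an activation $\sigma$ define
\[\tilde\sigma(0)=0,\qquad\tilde\sigma\big(s(1+t/R)\big)=s\,\sigma(t)\quad\text{for }|t|\le R/2\ .\]
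The intervals $[s/2,3s/2]$ are disjoint, so $\tilde\sigma$ is well defined and continuous on a compact set. Its graph is $\{(0,0)\}\cup\bigcup_{n\ge1}8^{-n}\Gamma$ for a bounded recognisable $\Gamma$. This is recognisable, because once a copy of $\Gamma$ lies in $(-1,1)^2$, the smaller copies are obtained by inserting groups of three zero columns after the dot. Extend $\tilde\sigma$ by Lemma~\ref{lem:lip}, and replace each node $\sigma(\sum_ic_iy_i+b)$ by $\tilde\sigma(s+(\sum_ic_iy_i+bs)/R)$. By induction, every new node computes $s$ times the value of the old one.

\paragraph{Step 3: computing $f$ when the scale is given.}
For a type $\theta=(F,Y)$, the set
\[E_\theta=\{u\mid\delta/16\le\dist(u,Y)\le\delta\}\]
is a compact subset of $(0,1)^k\setminus Y$. Since $F$ is the restriction of a rescaled copy of $f$, it is representable at each point of $E_\theta$. By Lemma~\ref{lem:glue} it agrees on $E_\theta$ with a C-net $N_\theta$. Let the integer $M$ bound all $|N_\theta|$ on $[0,1]^k$, and put
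\[N(x,s)=\max_\theta\big(\tilde N_\theta(x-c,s)-2M(s-b_\theta)\big)\ ,\]
where $c$ and $b_\theta$ are computed by the C-nets of Step~1.

Suppose that $\delta s/16\le\rho(x)\le\delta s$. Let $z\in Z$ be nearest to $x$, let $\theta=\theta_n(z)=(F,Y)$, and let $u=(x-c)/s$. As $z\in c+sY\subseteq Z$, we have $\dist(u,Y)=\rho(x)/s$, so $u\in E_\theta$. The term for $\theta$ is therefore $sN_\theta(u)=sF(u)=f(x)$, which is at least $-Ms$. Every other term is at most $Ms-2Ms=-Ms$. Hence $N(x,s)=f(x)$.

\paragraph{Step 4: finding the scale.}
For $j=0,1,2$ let $\sigma_j(0)=0$ and let $\sigma_j$ take the value $s$ on the interval $[2^{-j-2}\delta s,\,2^{-j}\delta s]$, for each $s=8^{-n}$. For fixed $j$ these intervals are disjoint, so Lemma~\ref{lem:lip} extends $\sigma_j$ to a continuous activation. By Step~3, $N(x,\sigma_j(\rho(x)))=f(x)$ whenever
\[\log_2(\delta/\rho(x))\in\bigcup_{n\ge1}[3n+j,\,3n+j+2]\ .\]
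If $0<\rho(x)\le\delta/32$, then this holds for at least two of the three values of $j$. So the median of the three values $N(x,\sigma_j(\rho(x)))$ equals $f(x)$. The median is built from minima and maxima, so it is a C-net. Since $Z$ is nowhere dense, the equality extends to $Z$ by continuity. Thus $f$ agrees with a C-net on $\{x\mid\rho(x)\le\delta/32\}$. \qed

\end{document}
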